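# THE LIMITS OF SUPPORT ESTIMATION BY BALLS OF UNEQUAL RADII

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ observations from a density on $\mathbb R^d$, $d\ge2$, which has a smooth compact support $S$ and behaves like the $k$-th power of the distance to $\partial S$. Biau, Cadre and Pelletier found the barrier $n^{-1/(d+k)}$ for the error of a union of equal balls centered at the observations. We give each ball its own radius, subject to a cap $\rho_n\in(0,\infty]$. Put $r_n=\min(\rho_n,1)$ and assume that $nr_n^{d+k}\to\infty$, faster than $\log n$ if $k=0$. We prove that the smallest expected volume of the symmetric difference, even for radii chosen with knowledge of $S$, has order
$$r_n\,(nr_n^{d+k})^{-2/(d-1)}.$$
An explicit boundary integral gives the asymptotic constant, exactly for unions contained in $S$ and within a factor $13$ for arbitrary unions. Over Hölder classes of boundaries of smoothness $\beta\ge2$, radii computed from the data attain the larger of this order and the minimax rate. In particular, uncapped unions of sample-centered balls can attain the minimax rate for every $\beta\ge 2$ if and only if $d\le 2k+3$.

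*Index Terms* — Support estimation, Union of balls, Oracle lower bound, Minimax rate, Medial axis.

*AMS Classification:* 62G05, 62G20, 60D05.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$ with compact support $S$. The classical estimator of $S$ studied by Devroye and Wise (1980) is the union of the balls of a common radius $\rho_n$ centered at the observations. The choice of this radius is discussed by Baíllo, Cuevas and Justel (2000), the fluctuations of the error by Biau, Cadre, Mason and Pelletier (2009), and the radius needed to cover $S$ by Penrose (2023).

The expected error was determined by Biau, Cadre and Pelletier (2008), for the criterion
$$d_g(U,S)=\int_{U\Delta S}g(x)\,dx .$$
When $f$ vanishes to order $k\in\{1,2\}$ on $\partial S$, they show that it is asymptotic to an explicit multiple of $(n\rho_n^d)^{-1/k}$, provided $n\rho_n^d\to\infty$ and $n\rho_n^{d+k}\to0$. They also show, when $S$ is a ball and $g\equiv1$, that the error is at least of order $\rho_n$ once $n\rho_n^{d+k}\to\infty$. The two regimes meet at $n^{-1/(d+k)}$.

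Estimators of other forms converge faster when the boundary is smooth. Minimax rates go back to Mammen and Tsybakov (1995) for sharp boundaries, and to Härdle, Park and Tsybakov (1995) for non-sharp planar boundaries. The $r$-convex hull exploits two derivatives of the boundary [see Walther (1997), Rodríguez-Casal (2007), and Arias-Castro, Pateiro-López and Rodríguez-Casal (2016)]. Unions of balls remain attractive because they are easy to store and to query, and versions with nearest-neighbor radii are in common use [Kynkäänniemi et al. (2019)]. We therefore ask how accurate a set of the form
$$U=\bigcup_{i=1}^n B(X_i,R_i),\qquad 0\le R_i\le\rho_n, \tag{1.1}$$
can be. The cap $\rho_n$ measures locality, since only observations within $\rho_n$ of a point can cover it. We know of no earlier lower bound valid for all choices of radii in (1.1).

Suppose that $\partial S$ is smooth and that $f$ is a positive continuous multiple of the $k$-th power of the distance to $\partial S$, where $k\ge0$. Let $r_n=\min(\rho_n,1)$ satisfy $nr_n^{d+k}\to\infty$, faster than $\log n$ if $k=0$. Our main result (Theorem 3.2) is a lower bound of order
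$$\varepsilon_n=r_n(nr_n^{d+k})^{-2/(d-1)} \tag{1.2}$$
for the best set (1.1). It holds for each fixed $f$, and the radii may depend on both the sample and $f$. Theorem 3.1 matches it within a factor $13$ in every dimension, and gives the exact constant among unions contained in $S$. Thus individual radii break the barrier $n^{-1/(d+k)}$ in this range of caps, but they meet a second barrier at $n^{-2/(d-1)}$.

These bounds also govern radii computed from the data. Theorem 4.1 gives the best uniform rate of (1.1) over boundaries of Hölder smoothness $\beta\ge2$, and reveals the critical dimension $2k+3$. For $\beta=2$, the smallest cap compatible with the minimax rate has order $n^{-4(k+1)/(d+2k+1)^2}$. For polynomial caps strictly between $n^{-1/(d+k)}$ and this value, an explicit rule attains the exact constant for unions contained in $S$ (Theorem 4.2).

Several ideas come from neighboring subjects. Approximation of a known shape by large interior balls is well established in computational geometry [Amenta, Choi and Kolluri (2001), Cazals et al. (2014)]. The exponent $2/(d-1)$ and the parabolic rescaling used below are familiar for random polytopes [Böröczky and Reitzner (2004), Calka, Schreiber and Yukich (2013)]. So is the gain of a factor of order $d$ from dropping an inclusion constraint [Ludwig, Schütt and Werner (2006)]. The main difficulty here is that balls may protrude from $S$ and overlap outside it, so that their costs do not add up. We handle this with a dilation inequality for unions of ellipsoids with parallel axes.

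Section 2 fixes the notation. Arbitrary radii are studied in Section 3, and radii computed from the data in Section 4. Appendix A contains the auxiliary lemmas, and Appendix B collects the geometric facts we use.

## 2 Notation

Throughout, $d\ge2$, $m=d-1$ and $q=2/m$. We write $B(x,r)$ for a closed ball, $\omega_j$ for the volume of the unit ball of $\mathbb R^j$ (with $\omega_0=1$), and $\mu$ for the law of $X_1$. Lebesgue measure is denoted by $\lambda$ on $\mathbb R^d$ and by $|\cdot|$ on $\mathbb R^m$. The set where a function $h$ is negative is $[h<0]$, and similarly for other conditions. Positive constants $c,C$ may change between occurrences.

For a compact set $T$, let $\delta_T(x)=\operatorname{dist}(x,T^c)$, and put $\delta=\delta_S$. The following conditions are in force except in Section 4.1 and Lemmas A.2–A.4, which have their own hypotheses.

**Basic Assumptions**

(a) $S$ is a compact domain, not necessarily connected, with $\mathcal C^\infty$ boundary.

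(b) On the interior of $S$, $f=a\,\delta^k$, where $k\ge0$ is real and $a$ is continuous and strictly positive on $S$.

(c) $g$ is bounded, continuous and strictly positive on $\mathbb R^d$.

Let $\sigma$ be the surface measure on $\partial S$. At $p\in\partial S$, let $e_p$ be the inward unit normal and $\kappa_1,\dots,\kappa_m$ the principal curvatures, positive for a ball. Set
$$\Theta(p,t)=\prod_{j=1}^m(1-t\kappa_j),\qquad \tau(p)=\max\{t\ge0: B(p+te_p,t)\subset S\}.$$
Thus $\tau(p)$ is the distance from $p$ to the medial axis along the normal.

Let $\mathcal U_n$ be the family of all sets (1.1), and define
$$L_n=\inf_{U\in\mathcal U_n}d_g(U,S).$$
The infimum may be restricted to rational radii, so $L_n$ is measurable. For a compact set $T$, put
$$U_n(T)=\bigcup_{i=1}^nB\big(X_i,\rho_n\wedge\delta_T(X_i)\big),\qquad V_T(x)=\{y:\|y-x\|\le\rho_n\wedge\delta_T(y)\}.$$
The set $U_n(T)$ increases with $T$ and is contained in $T$, up to finitely many points. It contains $x$ exactly when $V_T(x)$ contains an observation.

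Finally, let $r_n=\rho_n\wedge1$, $N_n=nr_n^{d+k}$, $\varepsilon_n=r_nN_n^{-q}$ and $\ell_n=\sqrt{r_n\varepsilon_n}$. Then
$$n\,r_n^{k+1}\ell_n^m=1,\qquad \varepsilon_n=n^{-q}r_n^{-(d+2k+1)/m}\ge n^{-q}. \tag{2.1}$$

## 3 Arbitrary radii

### 3.1 Convergence

**Assumption 1** $N_n\to\infty$. If $k=0$, then also $N_n/\log n\to\infty$.

This implies $\varepsilon_n=o(\ell_n)$ and $\ell_n=o(r_n)$. The choice $\rho_n=\infty$ is allowed.

**Remark 3.1** *In the range of Theorem 3.1 of Biau, Cadre and Pelletier (2008), individual radii gain nothing. Every $U\in\mathcal U_n$ is contained in the union $\hat S_n$ with common radius $\rho_n$, so*
$$0\le d_g(\hat S_n,S)-L_n\le\int_{\hat S_n\setminus S}g\le C\rho_n.$$
*This is $o((n\rho_n^d)^{-1/k})$ when $k>0$ and $N_n\to0$. Their limit is therefore also the limit for $L_n$.*

Define
$$W_n(p)=\omega_m\int_0^{\tau(p)\wedge\rho_n}(2t)^{m/2}\,\Theta(p,t)^{1/2}f(p+te_p)\,dt,\qquad \Psi_n=\int_{\partial S}\frac{g(p)}{(nW_n(p))^{q}}\,d\sigma(p).$$
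Note that $U_n(S)$ is the largest member of $\mathcal U_n$ contained in $S$. Let $\mathcal E$ be a standard exponential variable.

**Theorem 3.1** *Under the Basic Assumptions and Assumption 1, $\Psi_n\asymp\varepsilon_n$ and*
$$\frac{\mathbb E\,d_g(U_n(S),S)}{\Psi_n}\to\Gamma(1+q).$$
*Moreover,*
$$\limsup_n\frac{\mathbb EL_n}{\Psi_n}\le\overline\gamma_d:=\mathbb E\big|\mathcal E^q-(\log2)^q\big|.$$

If $\rho_n\to0$, the curvatures and the medial axis drop out:
$$\Psi_n\sim\frac{\varepsilon_n}{2}\Big(\frac{d+2k+1}{2\omega_{m}}\Big)^{q}\int_{\partial S}g\,a^{-q}\,d\sigma .$$
As an example, take $g\equiv1$ and the planar Epanechnikov density $f(x)=\frac2\pi(1-\|x\|^2)_+$, for which the equal-radius barrier is $n^{-1/3}$. Then
$$\mathbb E\lambda(S\setminus U_n(S))\sim
\begin{cases}\dfrac{25\pi^3}{128}\,n^{-2}\rho_n^{-5}&\text{if }\rho_n\to0\text{ and }n\rho_n^3\to\infty,\\[3mm] \dfrac{2048\pi}{121}\,n^{-2}&\text{if }\rho_n=\infty.\end{cases}$$

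**Proof** It is enough to argue along subsequences on which $\rho_n\to\rho\in[0,\infty]$. Put $r=\rho\wedge1$ and $\bar s(p)=\lim(\tau(p)\wedge\rho_n)/r_n$, so that $\bar s\equiv1$ if $r=0$. The substitution $t=r_ns$ and (2.1) give
$$n\varepsilon_n^{m/2}W_n(p)\to w(p):=\omega_m\int_0^{\bar s(p)}(2s)^{m/2}\Theta(p,rs)^{1/2}a(p+rse_p)s^k\,ds.$$
The left side stays between two positive constants, because $\tau$ and $a$ do, and $\Theta(p,t)$ is bounded and close to $1$ for small $t$. Hence $\Psi_n\asymp\varepsilon_n$ and
$$\Psi_n/\varepsilon_n\to\int_{\partial S}g\,w^{-q}\,d\sigma. \tag{3.1}$$

For a continuous function $b:\partial S\to\mathbb R$, let $S_n^b$ be the domain obtained by moving each $p\in\partial S$ to $p-\varepsilon_nb(p)e_p$. With $Y_p=(\mathcal E/w(p))^q$, we claim that
$$\varepsilon_n^{-1}\,\mathbb E\,d_g(U_n(S_n^b),S)\to\int_{\partial S}g(p)\,\mathbb E|Y_p-b(p)|\,d\sigma(p). \tag{3.2}$$
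For $v\ne-b(p)$,
$$\mathbb P\big(p+\varepsilon_nve_p\notin U_n(S_n^b)\big)\to\exp\big(-w(p)(v+b(p))_+^{m/2}\big)=\mathbb P(Y_p-b(p)>v).$$
This is Lemma A.1 when $v>-b(p)$. When $v<-b(p)$, the point lies outside $S_n^b$.

Let $b^*=\max|b|$ and $K>2b^*$. By (B.1) and bounded convergence, the contribution to the left side of (3.2) from points within $K\varepsilon_n$ of $\partial S$ tends to
$$\int_{\partial S}g(p)\Big[\int_0^K\mathbb P(Y_p-b(p)>v)\,dv+\int_{-K}^0\mathbb P(Y_p-b(p)\le v)\,dv\Big]d\sigma(p).$$
The remaining error comes from uncovered points of $[\delta>K\varepsilon_n]$. Apply Lemma A.2 to $T=S_n^{-b^*}$, which is contained in $S\cap S_n^b$. It bounds this contribution by $C\exp(-cK^{m/2})+o(1)$. Letting $K\to\infty$ proves (3.2).

The choice $b=0$ gives the stated limit. For the upper bound, approximate $(\log 2/w)^q$ in $L^1(\sigma)$ by continuous functions $b$, and use (3.1) and (3.2). $\square$

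### 3.2 A lower bound for all radii

**Theorem 3.2** *Under the Basic Assumptions and Assumption 1,*
$$\liminf_n\frac{\mathbb EL_n}{\Psi_n}\ge\underline\gamma_d:=\frac1{d+1}\Big(\frac qe\Big)^q .$$

**Remark 3.2** *The ratio $\overline\gamma_d/\underline\gamma_d$ is less than $13$. For $d=2$ it equals $\frac34e^2((\log2)^2+2\log2)<11$. For $d\ge3$ we have $q\le1$, so $\underline\gamma_d\ge q/(4e)$. Since $(\log 2)^q$ is the median of $\mathcal E^q$, we also have*
$$\overline\gamma_d\le\mathbb E|\mathcal E^q-1|\le q\,\mathbb E\big[(\mathcal E-1)_++(-\log\mathcal E)_+\big]<1.17\,q.$$
*Both constants have order $1/d$. Allowing the balls to leave $S$ therefore improves the asymptotic error by a factor of order exactly $d$. We do not prove that $\mathbb EL_n/\Psi_n$ converges.*

**Proof** We keep the subsequence and the notation of the preceding proof. Put
$$K(p)=\tfrac12\big(q/w(p)\big)^q,\qquad K^*=\sup_pK(p).$$
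Fix $0<\eta<\inf_pK(p)$ and $M>1$, and let $D=\{\zeta\in\mathbb R^m:\|\zeta\|<M\}$. All $o(1)$ bounds below are deterministic and uniform over the radii.

*Step 1: localization.* Let $\mathcal U_n'$ consist of the members of $\mathcal U_n$ with $R_i\le\delta(X_i)+\varepsilon_n^{1/(2d)}$ for all $i$. Any other member contains a ball of radius $\varepsilon_n^{1/(2d)}$ centered on $\partial S$, so its error is at least $c\sqrt{\varepsilon_n}$.

In the local coordinates (B.2) at $p$, define
$$x(\zeta,v)=\big(\ell_n\zeta,\ \varphi(\ell_n\zeta)+\varepsilon_nv\big),\qquad Q_n(p)=\{x(\zeta,v):\zeta\in D,\ |v|<K^*\},$$
$$I_n(p)=\inf_{U\in\mathcal U_n'}\frac{\lambda((U\Delta S)\cap Q_n(p))}{|D|\,\ell_n^m\varepsilon_n}\le 2K^*.$$
A point $x\in Q_n(p)$ is within $(M+o(1))\ell_n$ of $p$ and within $K^*\varepsilon_n=o(\ell_n)$ of $\partial S$. Hence, uniformly in $x$,
$$\int_{\partial S}g(p)\mathbf 1_{Q_n(p)}(x)\,d\sigma(p)\le(1+o(1))\,|D|\,\ell_n^m\,g(x).$$
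Integrate over $x\in U\Delta S$. Since $I_n$ is bounded and $\sqrt{\varepsilon_n}/\varepsilon_n\to\infty$, the members outside $\mathcal U_n'$ do not affect the resulting bound:
$$L_n/\varepsilon_n\ge(1-o(1))\int_{\partial S}g\,I_n\,d\sigma. \tag{3.3}$$

*Step 2: the balls that meet a window.* Fix $p$, and write $K=K(p)$ and $\bar s=\bar s(p)$. A ball of $U\in\mathcal U_n'$ can meet $Q_n(p)$ only if its center belongs to the deterministic set
$$\Sigma_n=\Big\{y\in S:\|y-p\|\le\rho_n\wedge\big(\delta(y)+\varepsilon_n^{1/(2d)}\big)+2M\ell_n\Big\}.$$
Uniformly over $y=(\ell_n\xi,r_ns)\in\Sigma_n$,
$$-o(1)\le s\le\bar s+o(1). \tag{3.4}$$
Indeed, if $r>0$, any limit of such points satisfies $\|y-p\|\le\rho\wedge\delta(y)$. It is therefore of the form $p+te_p$ with $0\le t\le\rho\wedge\tau(p)$. If $r=0$, then $\|y-p\|\le(1+o(1))r_n$, and $y\in S$ gives $r_ns\ge\varphi(\ell_n\xi)\ge-Cr_n^2$.

From now on, $i$ ranges over the indices with $X_i=(\ell_n\xi_i,r_ns_i)\in\Sigma_n$. Put
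$$s_i'=s_i+\eta,\qquad\alpha_{ij}=1-r_ns_i\kappa_j+\eta.$$
By (3.4) and Appendix B, these numbers are bounded and at least $\eta/2$ for large $n$. Expanding the squared distance gives, uniformly for $\zeta\in D$ and $|v|\le K^*$,
$$\|x(\zeta,v)-X_i\|^2-R_i^2=\ell_n^2\big[P_i(\zeta)-2s_iv+o(1)\big],$$
where
$$P_i(\zeta)=\sum_j(1-r_ns_i\kappa_j)\zeta_j^2-2\langle\xi_i,\zeta\rangle+\frac{\|X_i-p\|^2-R_i^2}{\ell_n^2}.$$
Let $A_v=\{\zeta\in D:x(\zeta,v)\in U\}$. For large $n$ and all $v\in[\eta,K)$, it follows that
$$A_v\subset\bigcup_i[P_i<2s_i'v],\qquad D\cap\bigcup_i[P_i<-2s_i'v]\subset A_{-v}. \tag{3.5}$$

*Step 3: covering inside forces covering outside.* The gradients of the $P_i$ do not involve the radii. Neither, therefore, does the set
$$G=\Big\{\zeta\in D:\ \sum_j\frac{(\partial_jP_i(\zeta))^2}{4\alpha_{ij}}\ge4Ks_i'\ \text{ for all } i\Big\}.$$
Apply Lemma A.3 to the polynomials $P_i-2s_i'v$, with $\Delta_i=4s_i'v$ and $\theta=v/K$. By (3.5),
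$$|A_{-v}|\ge(1-v/K)^{m/2}|A_v\cap G|-C_\eta|D|/M,$$
where $C_\eta$ does not depend on $M$, $n$, $p$ or $v$. Also $|D\setminus A_v|\ge|G\setminus A_v|$. The map $(\zeta,v)\mapsto x(\zeta,v)$ has Jacobian $\ell_n^m\varepsilon_n$, so
$$\lambda((U\Delta S)\cap Q_n(p))=\ell_n^m\varepsilon_n\int_0^{K^*}\big(|A_{-v}|+|D\setminus A_v|\big)\,dv.$$
Combining these facts and taking the infimum over $U$ yields
$$I_n(p)\ge\frac{|G|}{|D|}\int_\eta^K(1-v/K)^{m/2}\,dv-\frac{C_\eta}M. \tag{3.6}$$

*Step 4: the expected size of $G$.* A fixed $\zeta\in D$ belongs to $G$ exactly when no observation falls in the set $E_n$ of points $(\ell_n\xi,r_ns)\in\Sigma_n$ with
$$\sum_j\frac{\big(\xi_j-(1-r_ns\kappa_j)\zeta_j\big)^2}{1-r_ns\kappa_j+\eta}<4K(s+\eta).$$
For each $s$, this inequality defines an ellipsoid in $\xi$, and these ellipsoids stay in a bounded set. By (3.4) and (B.3), $\limsup n\mu(E_n)\le(2K)^{m/2}w_\eta(p)$, where
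$$w_\eta(p)=\omega_m\int_0^{\bar s}(2s+2\eta)^{m/2}\prod_j(1-rs\kappa_j+\eta)^{1/2}\,a(p+rse_p)s^k\,ds .$$
Since $\mathbb P(\zeta\in G)=(1-\mu(E_n))^n$ and $(2K)^{m/2}=q/w(p)$, Fatou's lemma gives
$$\liminf_n\mathbb E|G|/|D|\ge\exp\big(-q\,w_\eta(p)/w(p)\big).$$
Insert this in (3.6), and apply Fatou's lemma in (3.3). Then let $M\to\infty$, and finally $\eta\to0$, so that $w_\eta\to w$. We obtain
$$\liminf_n\frac{\mathbb EL_n}{\varepsilon_n}\ge\int_{\partial S}g(p)\,e^{-q}\,\frac{2K(p)}{m+2}\,d\sigma(p)=\underline\gamma_d\int_{\partial S}g\,w^{-q}\,d\sigma.$$
The theorem follows from (3.1). $\square$

## 4 Radii computed from the data

### 4.1 Minimax rates

Here $g\equiv1$. Fix $k\ge0$, $\beta\ge2$ and $H\ge1$. The $\mathcal C^\beta$ norm of a function controls its derivatives up to order $\lceil\beta\rceil-1$, together with the Hölder constants of exponent $\beta+1-\lceil\beta\rceil$ of the highest ones. Let $\mathcal H$ be the set of functions $\phi:\mathbb R^d\to\mathbb R$ such that
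$$\|\phi\|_{\mathcal C^\beta}\le H,\qquad|\phi|+\|\nabla\phi\|\ge1/H,\qquad\phi<0\ \text{ outside }B(0,H).$$
Put $\mathcal S_\beta=\{[\phi\ge0]:\phi\in\mathcal H\}$. Let $\mathcal F_\beta$ be the class of densities with support $S\in\mathcal S_\beta$ that satisfy $\delta_S^k/H\le f\le H\delta_S^k$ on the interior of $S$. Set
$$\nu_n=n^{-\beta/((k+1)\beta+d-1)}.$$

**Theorem 4.1** *Suppose that Assumption 1 holds and that $H$ is large enough in terms of $d$, $k$ and $\beta$. Then*
$$\inf_{\hat U}\ \sup_{f\in\mathcal F_\beta}\mathbb E\lambda(\hat U\Delta S)\asymp\varepsilon_n+\nu_n,$$
*where the infimum is over the sets (1.1) whose radii are measurable functions of the sample. The infimum over all estimators has order $\nu_n$.*

The last assertion is the classical minimax rate, and its proof is included to cover the present class. Comparing exponents by means of (2.1) gives the following consequence.

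**Corollary 4.1** *Under the hypotheses of Theorem 4.1:*

*(i) If $\rho_n=\infty$, unions of sample-centered balls can attain the minimax rate if and only if $\beta(d-2k-3)\le2(d-1)$. This holds for every $\beta\ge2$ if and only if $d\le2k+3$.*

*(ii) If $\beta=2$, they can attain the minimax rate $n^{-2/(d+2k+1)}$ if and only if*
$$\liminf_n\ \rho_n\,n^{4(k+1)/(d+2k+1)^2}>0.$$

For instance, when $d=2$ and $k=1$, individual radii no larger than $n^{-8/25}$ improve the rate from $n^{-1/3}$ to $n^{-2/5}$.

**Proof of Theorem 4.1** Let $T_n\in\mathcal S_\beta$ be the estimator of Lemma A.4, which uses the first $\lfloor n/2\rfloor$ observations, and take $\hat U=U_n(T_n)$. Then
$$\lambda(\hat U\Delta S)\le\lambda(T_n\Delta S)+\lambda(T_n\setminus\hat U).$$
Given $T_n$, the other observations leave $x$ uncovered with probability at most $\exp(-n\mu(V_{T_n}(x))/2)$. Lemma A.2 with $K=0$ therefore gives
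$$\mathbb E\big[\lambda(T_n\setminus\hat U)\mid T_n\big]\le12^d\lambda(T_n\setminus S)+C\varepsilon_n .$$
Both upper bounds now follow from Lemma A.4.

For large $H$, the class $\mathcal F_\beta$ contains the density proportional to $(1-\|x\|)^k$ on the unit ball. Theorem 3.2 applied to this density gives the lower bound $c\varepsilon_n$.

It remains to prove the lower bound $c\nu_n$ for all estimators. We use Assouad's argument [see Tsybakov (2009)]. Take a smooth function $\phi_0$ with bounded $\mathcal C^\beta$ norm which equals $1-\|x\|$ for $1/2\le\|x\|\le3/2$, is at least $1/2$ inside this annulus, and is at most $-1/2$ outside it. Take a smooth function $0\le\chi\le1$, supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. For small $h$, choose $J\ge ch^{-m}$ points $p_j$ of the unit sphere such that the balls $B(p_j,h)$ are disjoint. For $\theta\in\{0,1\}^J$, put
$$\phi_\theta(x)=\phi_0(x)-h^\beta\sum_j\theta_j\,\chi\big((x-p_j)/h\big),\qquad S_\theta=[\phi_\theta\ge0].$$
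Let $f_\theta$ be the normalization of the function that equals $\phi_0^k$ on $[\phi_0\ge2h^\beta]$, equals $\phi_\theta^k$ on the rest of $S_\theta$, and vanishes elsewhere. On $S_\theta$ we have $\phi_\theta\asymp\delta_{S_\theta}$, and on $[\phi_0\ge2h^\beta]$ we have $\phi_0\asymp\phi_\theta$. Thus $f_\theta\in\mathcal F_\beta$ for large $H$, uniformly in small $h$.

Changing $\theta_j$ changes $S_\theta$ only in $B(p_j,h)$, by a volume of at least $ch^{m+\beta}$. It changes $f_\theta$ by at most $Ch^{m+(k+1)\beta}$ in $L^1$. Let $h$ be a small multiple of $n^{-1/(m+(k+1)\beta)}$, so that the two laws of the sample are within $1/2$ in total variation. Averaged over $\theta$, the expected error of any estimator in each $B(p_j,h)$ is then at least $ch^{m+\beta}$. Summing over $j$ gives $ch^\beta\asymp\nu_n$. $\square$

### 4.2 An explicit rule

The estimator just constructed depends on $\beta$ and $H$ and involves an optimization over $\mathcal S_\beta$. For small caps there is a much simpler rule. Fix $r_0>0$, let $F_n$ be the set of points at distance at least $r_0$ from every observation, and put
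$$\hat R_i=\rho_n\wedge\big(\operatorname{dist}(X_i,F_n)-r_0\big),\qquad\hat U_n=\bigcup_{i=1}^nB(X_i,\hat R_i).$$

**Assumption 2** The complement of $S$ is a union of open balls of radius $r_0$.

By the Basic Assumptions, this holds for every sufficiently small $r_0$.

**Theorem 4.2** *Suppose that the Basic Assumptions and Assumptions 1 and 2 hold, and that $n\varepsilon_n^{(d+2k+1)/2}/\log n\to\infty$. Then $\hat U_n\subset S$ almost surely, and*
$$\frac{\mathbb E\,d_g(\hat U_n,S)}{\Psi_n}\to\Gamma(1+q).$$

Thus $\hat U_n$ is asymptotically as accurate as the best union contained in $S$. For $\rho_n=n^{-s}$, the conditions on the cap read
$$\frac{4(k+1)}{(d+2k+1)^2}<s<\frac1{d+k}.$$
This interval is never empty, since $(d+2k+1)^2-4(k+1)(d+k)=(d-1)^2$.

**Proof** Let $\mathcal C_n$ be the $r_0$-convex hull of the sample, that is, the complement of the union of all open balls of radius $r_0$ that contain no observation. Then $\hat U_n=U_n(\mathcal C_n)$, and $\mathcal C_n\subset S$ by Assumption 2.

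Fix a constant $b>0$ and put $v=b\varepsilon_n$. We use a standard covering argument [compare Walther (1997)]. If $[\delta\ge v]\not\subset\mathcal C_n$, some empty open ball of radius $r_0$ meets $[\delta\ge v]$. Move its center by at most $v/8$ to a deterministic grid of $O(v^{-d})$ points, and reduce its radius by $v/8$. The new ball $B'$ is still empty, and its closure contains a point $x'$ with $\delta(x')\ge3v/4$.

By Appendix B, $x'$ lies at depth at least $v/4$ in a ball of fixed radius contained in $[\delta\ge v/2]$. The intersection of this ball with $B'$ has volume at least $cv^{(d+1)/2}$, and $f\ge cv^k$ on it. Hence
$$\mathbb P\big([\delta\ge v]\not\subset\mathcal C_n\big)\le Cv^{-d}\exp\big(-cnv^{(d+2k+1)/2}\big)=o(\varepsilon_n),$$
where we used $\varepsilon_n\ge n^{-q}$. Outside this event, $U_n(S_n^{-b})\subset\hat U_n\subset U_n(S)$. Apply (3.2) with the constant functions $-b$ and $0$, and let $b\to0$. $\square$

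## A Some auxiliary results

### A.1 Auxiliary results for Theorem 3.1

**Lemma A.1** *In the setting of the proof of Theorem 3.1, let $T=S_n^b$ and $x_n=p+\varepsilon_nve_p$. If $u=v+b(p)>0$, then $n\mu(V_T(x_n))\to w(p)u^{m/2}$.*

**Proof** Use the coordinates (B.2). As $n\to\infty$ and $x'=(z,z_d)\in\partial T$ tends to $p$,
$$z_d=\tfrac12\sum_j\kappa_jz_j^2-\varepsilon_nb(p)+o(\|z\|^2+\varepsilon_n),$$
and every small $z$ is the projection of such a point. Write $z=\ell_n\zeta$ and $y=(\ell_n\xi,r_ns)$. Uniformly in $\xi$ and in bounded $s$,
$$\frac{\|x'-y\|^2-\|x_n-y\|^2}{\ell_n^2}=\sum_j(1-rs\kappa_j)\zeta_j^2-2\langle\xi,\zeta\rangle+2su+o(1+\|\zeta\|^2). \tag{A.1}$$
If $y\in V_T(x_n)$, then $\|y-x_n\|\le Cr_n$, so $s$ is bounded, and the left side of (A.1) is nonnegative. Taking $\zeta=\xi/\|\xi\|$ shows that $\xi$ is bounded too.

Now fix $(\xi,s)$. If $s<0$, the choice $\zeta=0$ shows that $y\notin V_T(x_n)$ for large $n$. The same conclusion holds if $s>\bar s(p)$. In that case, either $\|y-x_n\|>\rho_n$ eventually, or $rs>\tau(p)$ and $\delta_T(y)-\|y-x_n\|$ has a negative limit.

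Let $0<s<\bar s(p)$. The polynomial in (A.1) is strictly convex, with minimum
$$2su-\sum_j\frac{\xi_j^2}{1-rs\kappa_j}.$$
If this minimum is negative, then $y\notin V_T(x_n)$ eventually. If it is positive, the polynomial is at least $c(1+\|\zeta\|^2)$. The points of $\partial T$ nearest to $y$ tend to $p$, because $rs<\tau(p)$. Applying (A.1) to them shows that $B(y,\|y-x_n\|)$ misses $\partial T$ for large $n$. This ball contains $x_n\in T$, so it lies in $T$. Its radius is eventually less than $\rho_n$, and thus $y\in V_T(x_n)$.

The limiting section at height $s$ is therefore an ellipsoid of volume $\omega_m(2su)^{m/2}\Theta(p,rs)^{1/2}$. We conclude by (B.3) and dominated convergence. $\square$

The next lemma uses the $\Lambda$-regular sets defined in Appendix B.

**Lemma A.2** *Suppose that Assumption 1 holds, that $S$ and $T$ are $\Lambda$-regular, and that $f\ge\delta_S^k/\Lambda$ on the interior of $S$. There is an open set $Z$ with $\lambda(Z)\le12^d\lambda(T\setminus S)$ such that, for all $K\ge0$,*
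$$\int_{[\delta_T>K\varepsilon_n]\setminus Z}e^{-n\mu(V_T(x))/2}\,dx\le C\varepsilon_n\big(e^{-cK^{m/2}}+o(1)\big).$$
*The constants and the $o(1)$ term depend only on $d$, $k$, $\Lambda$ and $(\rho_n)$.*

**Proof** Let $Z$ be the union of the open balls $B\subset T$ with $\lambda(B\setminus S)\ge4^{-d}\lambda(B)$. The Vitali covering lemma gives the bound on $\lambda(Z)$.

Suppose that $x\notin Z$ is interior to a ball $B(z,t')\subset T$ with $t'\le1/\Lambda$. Then
$$B(z,t'/2)\subset S. \tag{A.2}$$
Otherwise, the regularity of $S$ would provide an open ball of radius $t'/4$ inside $B(z,t')\setminus S$, and $x$ would belong to $Z$.

Put $t=r_n/\Lambda$. Let $x\notin Z$, with $u=\delta_T(x)>0$. If $u\le t$, choose $B(z,t)\subset T$ with $\|z-x\|=t-u$. The ellipsoid $\{y:\|y-x\|+\|y-z\|\le t\}$ lies in $V_T(x)$ and has volume at least $ct(tu)^{m/2}$. Shrinking it by the factor $1/4$ about $z$ gives a subset contained in $B(z,t/4)$, where $f\ge ct^k$ by (A.2). From (2.1),
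$$n\mu(V_T(x))\ge c(u/\varepsilon_n)^{m/2}.$$
By (B.4), the points with $K\varepsilon_n<u\le t$ thus contribute at most $C\varepsilon_n\exp(-cK^{m/2})$.

If $u>t$, apply (A.2) with $z=x$ and $t'=u\wedge\Lambda^{-1}$, noting that $t'\ge t$ and $t'\ge cu$. The ball $B(x,t/4)$ lies in $V_T(x)$, and $f\ge cu^k$ on it. Hence
$$n\mu(V_T(x))\ge cN_n(u/r_n)^k.$$
These points contribute at most $Cr_ne^{-cN_n}$ if $k>0$, by (B.4), and at most $Ce^{-cN_n}$ if $k=0$. Both bounds are $o(\varepsilon_n)$ by Assumption 1 and (2.1). $\square$

### A.2 Auxiliary result for Theorem 3.2

Volume bounds for unions of dilated sets are a known tool in the study of maximal functions [see, e.g., Hagelstein and Parissis (2014)]. We need a local version for sublevel sets of quadratic polynomials, which need not be convex.

**Lemma A.3** *Let $D\subset\mathbb R^m$ be an open ball of radius $M$, and let $0<\theta<1$ and $h>0$. Consider finitely many polynomials $P_i$ of degree at most two with diagonal Hessians. Let $\alpha_{ij}>0$ and $\Delta_i>0$ satisfy $\frac12\partial_j^2P_i\le\alpha_{ij}$ and $\Delta_i\le h^2\alpha_{ij}$. Put*
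$$A^-=\bigcup_i[P_i<-\Delta_i],\qquad A^+=\bigcup_i\Big[P_i<0\ \text{ and }\ \sum_j\frac{(\partial_jP_i)^2}{4\alpha_{ij}}\ge\frac{\Delta_i}\theta\Big].$$
*Then*
$$|A^-\cap D|\ge(1-\theta)^{m/2}|A^+\cap D|-2mh\,\omega_{m-1}M^{m-1}.$$

**Proof** Put $\chi=(1-\theta)^{-1/2}$. Let $\zeta^0\in A^+$, with corresponding index $i$. For all $\zeta$,
$$P_i(\zeta)\le P_i(\zeta^0)+\langle\nabla P_i(\zeta^0),\zeta-\zeta^0\rangle+\sum_j\alpha_{ij}(\zeta_j-\zeta_j^0)^2.$$
Completing the squares, write the right side as $Q(\zeta)-y$, where $Q(\zeta)=\sum_j\alpha_{ij}(\zeta_j-z_j)^2$. Then
$$y>Q(\zeta^0)=\sum_j\frac{(\partial_jP_i(\zeta^0))^2}{4\alpha_{ij}}\ge\frac{\Delta_i}\theta.$$
The open ellipsoid $[Q<y-\Delta_i]$ lies in $A^-$, and the concentric ellipsoid $[Q<y]$ contains $\zeta^0$. In passing from the first to the second, each semi-axis is multiplied by at most $\chi$ and increases by at most $\sqrt{\Delta_i/\alpha_{ij}}\le h$.

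Make this construction for every $\zeta^0\in A^+$. Let $O_j$ be the union of the ellipsoids after their first $j$ semi-axes have been enlarged. These sets are open, $O_0\subset A^-$, and $A^+\subset O_m$.

Consider a line parallel to the $j$-th axis, meeting $D$ in an interval $J$. From $O_{j-1}$ to $O_j$, each chord on this line is dilated about its midpoint by at most $\chi$, and its endpoints move by at most $h$. A component $I$ of the section of $O_{j-1}$ therefore grows on each side by at most $\min\{h,(\chi-1)\operatorname{length}(I)/2\}$.

The components contained in $J$ add at most $\chi-1$ times their total length. Removing all other components from $J$ leaves an interval, possibly empty, and their enlargements enter it by at most $h$ at each end. Integrating over the lines gives
$$|O_j\cap D|\le\chi\,|O_{j-1}\cap D|+2h\,\omega_{m-1}M^{m-1}.$$
Iterate for $j=1,\dots,m$, and divide by $\chi^m$. $\square$

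### A.3 Auxiliary result for Theorem 4.1

The following is the usual entropy argument for a minimum-volume estimator [compare Mammen and Tsybakov (1995)].

**Lemma A.4** *There is an estimator $T_n$ with values in $\mathcal S_\beta$, based on $\lfloor n/2\rfloor$ observations, such that $\sup_{f\in\mathcal F_\beta}\mathbb E\lambda(T_n\Delta S)\le C\nu_n$.*

**Proof** Take a sequence $(\phi_l)$ dense in $\mathcal H$ for uniform convergence on $B(0,H)$. Among the sets $[\phi_l\ge0]$ that contain the observations, let $T_n$ be the first whose volume is within $\nu_n$ of the infimum. If $S=[\phi\ge0]$, then $\lambda([\phi=0])=0$ and $\phi(X_i)>0$ almost surely. The infimum is therefore at most $\lambda(S)$, and
$$\lambda(T_n\Delta S)\le2\lambda(S\setminus T_n)+\nu_n.$$

Cover $B(0,H)$ by a fixed grid of sufficiently small cubes. By the implicit function theorem, each $T\in\mathcal S_\beta$ either contains a given cube, misses it, or occupies the part on one side of the graph of a function of $m$ coordinates with bounded $\mathcal C^\beta$ norm. Such functions admit uniform $\nu$-nets of cardinality at most $\exp(C\nu^{-m/\beta})$ [Kolmogorov and Tikhomirov (1961)]. Hence there is a deterministic family of at most $\exp(C\nu_n^{-m/\beta})$ sets such that each $T\in\mathcal S_\beta$ is contained in a member $T^+$ with $\lambda(T^+\setminus T)\le\nu_n$.

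By the regularity of $S$, at least half the volume of any Borel set $E\subset S$ lies in $[\delta_S\ge c\lambda(E)]$. Thus $\mu(E)\ge c\lambda(E)^{k+1}$. Since $S\setminus T_n^+$ contains none of the observations used, a union bound gives
$$\mathbb P\big(\lambda(S\setminus T_n)>\nu_n+u\big)\le\exp\big(C\nu_n^{-m/\beta}-cnu^{k+1}\big).$$
Finally, $n\nu_n^{k+1}=\nu_n^{-m/\beta}\ge1$, so integrating this tail bound gives $\mathbb E\lambda(S\setminus T_n)\le C\nu_n$. $\square$

## B Geometry

For small $t_0>0$, the map $(p,t)\mapsto p+te_p$ is a diffeomorphism from $\partial S\times(-t_0,t_0)$ onto a neighborhood of $\partial S$. In these coordinates,
$$dx=\Theta(p,t)\,dt\,d\sigma(p). \tag{B.1}$$

The function $\tau$ is upper semicontinuous, bounded, and bounded away from zero. For $0\le t\le\tau(p)$, we have $\delta(p+te_p)=t$ and $1-t\kappa_j\ge0$. If $t<\tau(p)$, then $1-t\kappa_j>0$, and $p$ is the only boundary point nearest to $p+te_p$. If $t>\tau(p)$, then $\delta(p+te_p)<t$.

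The local coordinates at $p$ have origin $p$, their first $m$ axes along principal directions, and their last axis along $e_p$. Near the origin, $S$ is the region above the graph of a function
$$\varphi(z)=\tfrac12\sum_j\kappa_jz_j^2+O(\|z\|^3),\qquad z\in\mathbb R^m. \tag{B.2}$$
By (2.1), the substitution $y=(\ell_n\xi,r_ns)$ turns $n\mu$ into the measure with density $r_n^{-k}f(\ell_n\xi,r_ns)$. This density is bounded on bounded sets, uniformly in $n$, because $\delta(y)\le\|y-p\|$. Since $\delta$ is $1$-Lipschitz and $\ell_n=o(r_n)$, along the subsequences of Section 3 we have
$$r_n^{-k}f(\ell_n\xi,r_ns)\to a(p+rse_p)s^k\qquad\text{for }0<s<\bar s(p), \tag{B.3}$$
uniformly for bounded $\xi$.

For $\Lambda\ge1$, call a compact domain $T$ with $\mathcal C^1$ boundary *$\Lambda$-regular* if it has two properties:

- at each boundary point, one of the two tangent open balls of radius $1/\Lambda$ lies in $T$ and the other in $T^c$;
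- $\lambda(T\cap[\delta_T\le u])\le\Lambda u$ for all $u>0$.

A smooth $S$ and its inner parallel sets $[\delta\ge v]$, for small $v>0$, are regular with a common $\Lambda$. So are all members of $\mathcal S_\beta$, by Taylor's formula and the implicit function theorem.

Let $T$ be $\Lambda$-regular and $0<t\le1/\Lambda$. Moving along the normal at a nearest boundary point shows that each point of $T^c$ lies in an open ball of radius $t$ contained in $T^c$. Likewise, if $0<\delta_T(x)\le t$, there is a ball $B(z,t)\subset T$ with $\|z-x\|=t-\delta_T(x)$. The second property, applied with $u=\max\delta_T$, bounds both $\delta_T$ and $\lambda(T)$ in terms of $d$ and $\Lambda$. It also gives, for every nonincreasing $F\ge0$,
$$\int_TF(\delta_T(x))\,dx\le\Lambda\int_0^\infty F(u)\,du. \tag{B.4}$$
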